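# Normalized power priors need not discount conflicting data when there are several historical data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one historical data set, a normalized power prior does not pool completely under agreement, but it does discount completely under conflict. We ask whether the second property survives when several historical data sets each have their own power parameter. It does not. We consider a fixed number of data sets with proportionally growing sample sizes, independent beta priors on the powers, and normal, binomial or other regular concave log-likelihoods. We determine the limiting support of the posterior of the powers: it consists of explicit faces of the polytope on which the conflicts cancel. Conflicting data sets can escape discounting. If their conflicts cancel exactly, some beta priors even pool them completely, which never happens to a compatible data set. When compatible and conflicting data sets are both present, the posterior of the model parameter never merges with the one obtained by deleting the conflicting data. Under mild conditions on its density, another prior for the powers repairs this in all such configurations if and only if its distribution function is slowly varying at zero.

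## 1 Introduction

Power priors (Ibrahim and Chen, 2000) turn the likelihood of historical data, raised to a power between zero and one, into a prior for a current study. In the normalized version (Duan et al., 2006; Neuenschwander et al., 2009) the power has a prior of its own, so that the data decide how much is borrowed. Applications often involve several historical data sets $D_1,\dots,D_K$, and each is then commonly given its own power (Banbeta et al., 2019; Gravestock and Held, 2019). With an initial prior $\pi_0$ and independent priors $\pi_k$ on the powers, this leads to

$$
\pi(\theta,\alpha\mid D_1,\dots,D_K)=\frac{\pi_0(\theta)\prod_k L(D_k\mid\theta)^{\alpha_k}}{\int\pi_0(\theta')\prod_k L(D_k\mid\theta')^{\alpha_k}\,d\theta'}\ \prod_k\pi_k(\alpha_k). \tag{1}
$$

For $K=1$ the large-sample behavior is well understood. Pawel et al. (2023) found an asymmetry in the univariate normal model. Conflict can drive the power to zero, whereas perfect agreement moves a $\mathrm{Be}(p,q)$ prior no further than $\mathrm{Be}(p+1/2,q)$. Shen et al. (2026) established the asymmetry for generalized linear models. Oliveira et al. (2026) proved for general regular models that, under conflict, the power is of order $1/n$ and the posterior of $\theta$ merges with the one based on the current data alone. For $K>1$ we know of no corresponding theory, although Shen et al. (2024) studied (1) by simulation and compared it with hierarchical models.

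One would expect each power to react to its own data set, so that the conflicting data sets are removed and the compatible ones kept. Here we show that this expectation is wrong for independent beta priors, and we describe what happens instead. The denominator in (1) removes the penalty for disagreement among the historical data sets. Only their weighted combination is compared with the current data, and in this combination errors can offset each other.

Section 2 states the results for normally distributed estimates, and Section 3 extends them to the binomial model and other concave log-likelihoods. Section 4 concludes, and the appendix contains the proofs. Our running example is the pair of Fidaxomicin trials analyzed by Pawel et al. (2023). The current and historical log risk ratios are 0.15 and 0.16, both with standard error 0.06. We treat the two estimates as equal and add hypothetical historical trials that conflict with them.

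## 2 Parameter estimates under normality

Let $\hat\theta$ and $\hat\theta_1,\dots,\hat\theta_K$ be the current and historical estimates of $\theta\in\mathbb R^d$. Their likelihoods are normal with known covariance matrices $(nJ)^{-1}$ and $(nJ_k)^{-1}$. Take $\pi_0\propto1$ and, until Section 2.4, $\alpha_k\sim\mathrm{Be}(p_k,q_k)$. With $J_\alpha=\sum_k\alpha_kJ_k$, integrating out $\theta$ gives

$$
\pi(\alpha\mid D,D_1,\dots,D_K)\propto \mathrm N\Big(\hat\theta\,\Big|\,J_\alpha^{-1}\sum_k\alpha_kJ_k\hat\theta_k,\ \frac{J^{-1}+J_\alpha^{-1}}{n}\Big)\prod_k\mathrm{Be}(\alpha_k\mid p_k,q_k). \tag{2}
$$

We keep $K$, $J$ and the $J_k$ fixed and let $n\to\infty$, with

$$
\sqrt n\,J(\hat\theta-\theta_*)\to\zeta,\qquad \sqrt n\,J_k(\hat\theta_k-\theta_k)\to\zeta_k .
$$

The data are thus fixed sequences. For sampled data these limits hold in distribution, so by Skorokhod's representation the qualitative conclusions below hold in probability.

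Put $\sigma=n^{-1/2}$ and $h=(\theta-\theta_*)/\sigma$. Without historical data, the posterior of $h$ tends to $\mathrm N(J^{-1}\zeta,J^{-1})$, which we call the *no-borrowing limit*. Define

$$
\delta_k=J_k(\theta_k-\theta_*),\qquad \Delta\alpha=\sum_k\alpha_k\delta_k,\qquad P=\{\alpha\in[0,1]^K:\Delta\alpha=0\}.
$$

Data set $k$ is *compatible* if $\delta_k=0$ and *conflicting* otherwise. We write $B$ for the set of conflicting indices. The polytope $P$ consists of the powers for which the conflicts cancel.

### 2.1 Limiting posterior

Let $F$ be a face of $P$, possibly $P$ itself. Let $T_0$ and $T_1$ be the sets of coordinates that are identically zero and identically one on $F$, and let $S$ contain the remaining coordinates. The *index* of $F$ is

$$
\lambda(F)=\operatorname{rank}\{\delta_k:k\in S\}+\sum_{k\in T_0}p_k+\sum_{k\in T_1}q_k .
$$

Suppose $P\ne\{0\}$, and consider only faces other than $\{0\}$. Let $\lambda$ be their smallest index. Let $\mu$ be the largest number of faces in a strictly increasing chain whose members all have index $\lambda$. The smallest member of any such chain of $\mu$ faces is called *dominant*. If only one face has index $\lambda$, it is the only dominant face.

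**Theorem 1.** *Let the powers have independent beta priors.*

*(a) If $0$ lies outside the convex hull of $\delta_1,\dots,\delta_K$, then $n\alpha$ is bounded in posterior probability. The posterior of $h$ tends to the no-borrowing limit in total variation.*

*(b) Otherwise $P\neq\{0\}$. Every weak limit point of the posterior of $\alpha$ then has the union of the dominant faces as its support, and has no atom at $0$.*

When there is no tie between indices, the whole limit law is available. Write $\zeta_y=\sum_k y_k\zeta_k$ and

$$
\Lambda(h)=\exp(\zeta^\top h-h^\top Jh/2),\qquad g(h\mid y,u)=\mathrm N\big(h\mid J_y^{-1}(\zeta_y+u),\,J_y^{-1}\big).
$$

**Theorem 2.** *Let the powers have independent beta priors, let $P\neq\{0\}$, and suppose that $F$ is the only face other than $\{0\}$ with index $\lambda$. Write $\alpha=y+\sigma v$, with $y$ in the affine hull of $F$ and $v$ orthogonal to it. The posterior of $(y,v,h)$ converges in total variation to the law with density proportional to*

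$$
\Lambda(h)\,g(h\mid y,\Delta v)\prod_{k\in S}\mathrm{Be}(y_k\mid p_k,q_k)\prod_{k\in T_0}v_k^{\,p_k-1}\prod_{k\in T_1}(-v_k)^{q_k-1}, \tag{3}
$$

*where $y\in F$, $v_k>0$ for $k\in T_0$, and $v_k<0$ for $k\in T_1$.*

*If moreover $F=P$ and $0$ is interior to the convex hull of the $\delta_k$, then $h$ has the no-borrowing limit. The limiting density of $y$ on $P$ is then proportional to $\det(J_y)\prod_k\mathrm{Be}(y_k\mid p_k,q_k)$.*

Since $\dim F=|S|-\operatorname{rank}\{\delta_k:k\in S\}$, the index can also be written as

$$
\lambda(F)=K-\dim F+\sum_{k\in T_0}(p_k-1)+\sum_{k\in T_1}(q_k-1). \tag{4}
$$

If all $p_k,q_k\ge1$, as for uniform priors, $P$ is therefore the unique minimizer. If in addition $0$ is interior to the convex hull of the $\delta_k$, no power tends to zero, and yet nothing is borrowed about $\theta$.

If $\delta_k=0$, moving $k$ from $T_0$ or $T_1$ into $S$ gives another face with a smaller index. So $\alpha_k$ ranges over all of $[0,1]$ on each dominant face. A compatible data set is thus never pooled completely, whichever other data sets are present.

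For $d=1$, a face has index at least one as soon as $S$ contains a conflicting data set. The face on which exactly the conflicting powers vanish has index $p_B=\sum_{k\in B}p_k$. Comparing these indices gives Table 1.

**Table 1.** Limits for $d=1$ when no non-empty subset of the nonzero $\delta_k$ sums to zero.

| Compatible data sets | Position of conflicts relative to $\theta_*$ | Powers of conflicting data sets | Posterior of $\theta$ |
|---|---|---|---|
| none | one side | $O(1/n)$ | no borrowing |
| none | both sides | do not tend to zero | no borrowing |
| some | one side, or both sides with $p_B<1$ | order $n^{-1/2}$ | affected by the conflicts, see (3) |
| some | both sides with $p_B>1$ | do not tend to zero | no borrowing |

### 2.2 Conflict in opposite directions

Let $d=1$ and $K=2$, with $\delta_1\delta_2<0$ and $|\delta_1|\le|\delta_2|$. Then $P$ is the segment $\alpha_2=\alpha_1|\delta_1/\delta_2|$, on which $J_\alpha$ is proportional to $\alpha_1$. For uniform priors, Theorem 2 shows that the posterior of $\alpha_1$ tends to

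$$
\mathrm{Be}(2,1),
$$

however large the conflicts are. This is stochastically larger than $\mathrm{Be}(3/2,1)$, the best case for a single data set in perfect agreement.

Now suppose $\delta_1+\delta_2=0$, so that the two historical data sets taken together mirror the current one. The faces other than $\{0\}$ are $P$, with index $1$, and the vertex $(1,1)$, with index $q_1+q_2$. By Theorem 1, the posterior of $\alpha$ tends to a point mass at $(1,1)$ if and only if $q_1+q_2\le1$. This includes the $\mathrm{Be}(1/2,1/2)$ prior. The asymmetry of the case $K=1$ is reversed: both data sets conflict with the current study, and both powers tend to one.

### 2.3 One compatible and one conflicting data set

Let $d=1$, $K=2$, $J=J_1=1$ and $\hat\theta=\hat\theta_1=\theta_*$. Let $\delta_2>0$ and use uniform priors. Now $\alpha_2$ does tend to zero, but only at rate $n^{-1/2}$. The bias $\alpha_2\delta_2$ is therefore of the same order as the standard error. Integrating (3) over $v$ and $y$ gives the limiting density

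$$
4\,\phi(h)\int_0^1 y\,\Phi(\sqrt y\,h)\,dy, \tag{5}
$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. This is a mixture of skew-normal densities (Azzalini, 1985), and it does not depend on the size of $\delta_2$. Its mean and its mass on $h>0$ are

$$
\sqrt{\tfrac2\pi}\,\Big\{\tfrac32\log(1+\sqrt2)-\tfrac1{\sqrt2}\Big\}\approx0.49
\qquad\text{and}\qquad \tfrac12+\tfrac2{3\pi}\approx0.71 .
$$

Under (5), $|h|$ is exactly half-normal, as it would be with no historical data.

In this model the posterior of $(\alpha,h)$ depends on the estimates only through $\sqrt n(\hat\theta_k-\hat\theta)$. The same limit therefore arises when the sample sizes are fixed and the conflict grows. In the running example, adding one trial with an arbitrarily large log risk ratio moves the posterior mean from 0.15 to about 0.18. Adding a further, similarly extreme trial on the other side cancels the benefit of the genuine historical trial altogether (last row of Table 1).

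### 2.4 Priors that remove conflicting data

Call the posterior of $\theta$ obtained after deleting the conflicting data sets the *oracle posterior*. Let $d_n$ be its total variation distance from the actual posterior of $\theta$. A distribution function $H$ is *slowly varying at zero* if $H(tx)/H(x)\to1$ as $x\downarrow0$ for every $t>0$.

**Theorem 3.** *Suppose that at least one data set is compatible and at least one is conflicting.*

*(a) For any independent beta priors, $\liminf d_n>0$.*

*Now let the independent priors have densities $\pi_k$ that are monotone near zero and bounded on $[\varepsilon,1]$ for each $\varepsilon>0$. Let their distribution functions $H_k$ be positive on $(0,1]$.*

*(b) If $H_k$ is slowly varying at zero for every $k\in B$, then $d_n\to0$.*

*(c) Conversely, take the normal model with $d=1$, $K=2$, $\hat\theta=\hat\theta_1=\theta_*$ and $\hat\theta_2=\theta_2\ne\theta_*$. If $d_n\to0$, then $H_2$ is slowly varying at zero.*

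Within this class, a common prior for the powers thus achieves $d_n\to0$ in all such configurations exactly when its distribution function is slowly varying at zero. An example is $H(x)=1/(1-\log x)$.

## 3 Binomial model

The proofs use only a few features of the normal model. Write the current and historical log-likelihoods as $n\ell(\theta)$ and $n\ell_k(\theta)$. Here $\theta$ lies in an open convex subset of $\mathbb R^d$ containing $\theta_*$, and $\ell,\ell_k$ may depend on $n$. Consider the following conditions.

- **(R1)** The functions $\ell$ and $\ell_k$ are concave, and twice continuously differentiable on a fixed ball around $\theta_*$. Their negative Hessians at $\theta$ converge to positive definite matrices $J$ and $J_k$ as $n\to\infty$ and $\theta\to\theta_*$.
- **(R2)** For some vectors $\delta_k$, $\zeta$ and $\zeta_k$, we have $\sqrt n\,\nabla\ell(\theta_*)\to\zeta$ and $\sqrt n\{\nabla\ell_k(\theta_*)-\delta_k\}\to\zeta_k$.
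- **(R3)** For some constant $C$, we have $\ell_k(\theta)-\ell_k(\theta_*)\le C-|\theta-\theta_*|/C$ for all $\theta$, $k$ and large $n$. The initial prior density, which may be improper, is bounded, and is continuous and positive at $\theta_*$.

The appendix proves **Theorems 1, 2, 3(a) and 3(b) under (R1)–(R3)**. The model of Section 2 is a special case.

For the binomial model, let $\theta$ be the log odds. Suppose data set $k$ has $x_k$ successes in $n_k=r_kn+O(1)$ trials, where $r_k>0$ and $\sqrt n(x_k/n_k-\omega_k)$ converges for some $\omega_k\in(0,1)$. Let the current data, with $n$ trials, behave likewise with limit $\omega_*$. Then

$$
\ell_k(\theta)=\frac{x_k\theta-n_k\log(1+e^\theta)}{n},\qquad \delta_k=r_k(\omega_k-\omega_*),\qquad J_k=r_k\,\omega_*(1-\omega_*).
$$

An initial $\mathrm{Be}(a,b)$ prior for the success probability with $a,b\ge0$ has a bounded, positive and continuous density on the log odds scale. Hence (R1)–(R3) hold. Table 1, the $\mathrm{Be}(2,1)$ limit and the complete pooling example apply unchanged, and (5) applies to the standardized log odds.

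## 4 Discussion

With a single historical data set, the failure to pool is the price paid for protection against conflict. With several data sets and independent beta priors, the price remains but the protection can be lost. The posterior of a power parameter is then not a reliable measure of agreement. A large power may belong to a study that conflicts strongly with the current one, and a power that tends to zero may still shift the posterior by half a standard error. Analysts who use (1) should compare each historical study with the current one separately, or consider the priors of Theorem 3(b).

Related mechanisms are known in other settings. The competition between prior exponents and a dimension resembles the threshold of Rousseau and Mengersen (2011) for emptying superfluous mixture components. The orders $\sigma^\lambda\log^{\mu-1}(1/\sigma)$ in the proofs are typical of singular models (Watanabe, 2009). Logarithmic tails are also the device that Desgagné (2015) uses to reject outliers in location–scale models.

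Our results concern the joint normalization (1) and a fixed number of data sets. When indices are tied we have identified the limiting support, but not the limit law. Theorem 3(b) comes without a rate, and we expect the convergence to be slow.

## Appendix: Proofs

We assume (R1)–(R3) and take $n$ large. Positive constants $C$ and $c$ may change from line to line. Put $A=\sum_k\alpha_k$, $p_+=\sum_kp_k$ and $f=\sum_k\alpha_k\ell_k$. Let $\Pi$ be the prior of $\alpha$, and let $g_n(h\mid\alpha)$ be the prior density of $h$ given $\alpha$. Define

$$
\Lambda_n(h)=e^{n\ell(\theta_*+\sigma h)-n\ell(\theta_*)},\qquad m_n(\alpha)=\int\Lambda_n(h)g_n(h\mid\alpha)\,dh,\qquad M_n=\int m_n\,d\Pi .
$$

The joint posterior is $\Lambda_ng_n\,dh\,d\Pi/M_n$.

### A.1 The marginal likelihood

**Lemma 1.** *(a) For all $\alpha\neq0$,*

$$
m_n(\alpha)\le C(A+1/n)^{d/2}\exp\{-n|\Delta\alpha|^2/(CA)\}.
$$

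*(b) If $\alpha_n\to y\ne0$ and $\sqrt n\,\Delta\alpha_n\to u$, then $g_n(\cdot\mid\alpha_n)\to g(\cdot\mid y,u)$ and $\Lambda_ng_n(\cdot\mid\alpha_n)\to\Lambda g(\cdot\mid y,u)$ in $L^1$. In particular, for fixed $\varepsilon$ and $R$, $m_n$ is bounded away from zero on $\{A\ge\varepsilon,\ |\Delta\alpha|\le R\sigma\}$.*

*Proof.* Choose $r$ so that, within distance $2r$ of $\theta_*$, we have $\pi_0\ge c$ and all negative Hessians have eigenvalues in $[c,C]$. Then $\Lambda_n(h)\le Ce^{-c|h|^2}$ for $|\sigma h|\le r$. By concavity, $\Lambda_n(h)\le Ce^{-c\sqrt n|h|}\le Ce^{-cn}$ beyond that range. Also $\Lambda_n\to\Lambda$ locally uniformly.

(a) Let $\theta=\theta_*+\sigma h$ with $|\sigma h|\le r$, and put $b=\sqrt{n/A}\,|\Delta\alpha|$. For a small constant $t>0$, consider the shifts

$$
\xi=t\,\Delta\alpha/A+\xi',\qquad |\xi'|\le t(1+nA)^{-1/2}.
$$

They satisfy $|\xi|\le r$, because $|\Delta\alpha|\le CA$. Since $|\nabla f(\theta)-\Delta\alpha|\le CA\sigma(1+|h|)$, Taylor's theorem gives

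$$
\begin{aligned}
n\{f(\theta+\xi)-f(\theta)\}&\ge tb^2-Ct(1+|h|)(1+b)-Ct^2(1+b^2)\\
&\ge tb^2/2-Ct(1+|h|^2),
\end{aligned}
$$

with $C$ independent of $t$. Restricting the denominator in (1) to the points $\theta+\xi$ yields

$$
g_n(h\mid\alpha)\le Ct^{-d}(A+1/n)^{d/2}\exp\{-tb^2/2+Ct(1+|h|^2)\}.
$$

For $t$ small enough, the term in $|h|^2$ is absorbed by $\Lambda_n$, and we can integrate over $|\sigma h|\le r$. The remaining values of $h$ contribute at most $Ce^{-cn}$. As $b^2\le Cn$, this is covered by enlarging the constant in (a).

(b) The concave functions $n\{f(\theta_*+\sigma h)-f(\theta_*)\}$ converge locally uniformly to $(\zeta_y+u)^\top h-h^\top J_yh/2$. They are therefore eventually bounded above by $C-c|h|$. Dominated convergence gives both limits, since $\pi_0$ and $\Lambda_n$ are bounded. The last claim follows by passing to convergent subsequences. ∎

### A.2 Prior mass near the polytope

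In this subsection $\Pi$ is a product of beta distributions. We call the functions $\alpha_k$ and $1-\alpha_k$ *constraints*, with *exponents* $p_k$ and $q_k$. For $x\in P$, let $\lambda_x$ be the smallest index of a face containing $x$. Let $\mu_x$ be the largest number of faces in a chain whose members all contain $x$ and have index $\lambda_x$.

**Lemma 2.** *For $x\in P$ and every sufficiently small ball $U$ centered at $x$,*

$$
\Pi(\alpha\in U,\ |\Delta\alpha|\le s)\asymp s^{\lambda_x}\log^{\mu_x-1}(1/s)\qquad(s\downarrow0).
$$

*Proof.* Hoffman's (1952) bound states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining constraints. Hence $\operatorname{dist}(\alpha,P)\asymp|\Delta\alpha|$ on the cube.

Let $U_s(y)$ be the ball of radius $s$ around $y$. Uniformly in $y\in P$, the set $P\cap U_s(y)$ has $(\dim P)$-dimensional volume $\asymp s^{\dim P}$. By Fubini's theorem, and up to constant changes in $s$ and in the radius of $U$, the probability in question is therefore comparable to

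$$
s^{-\dim P}\int_{P\cap U}\Pi\{U_s(y)\}\,dy\ \asymp\ s^{K-\dim P}\int_{P\cap U}\prod_k(y_k+s)^{p_k-1}(1-y_k+s)^{q_k-1}\,dy. \tag{6}
$$

Let $G_0$ be the smallest face containing $x$. Choose a point $b_G$ in the relative interior of each larger face $G$. Near $x$, the barycentric subdivision of the tangent cone splits $P$ into the pieces

$$
y=x+w+\sum_{j=1}^r t_j(b_{G_j}-x),\qquad w\ \text{parallel to }G_0,\quad t_j\ge0.
$$

There is one piece for each maximal chain $G_0\subset\dots\subset G_r=P$.

Fix a chain, and put $\tau_j=t_j+\dots+t_r$ and $\lambda_j=\lambda(G_j)$. On this piece, a constraint that is positive at $x$ is $\asymp1$. A constraint that vanishes on $G_{j-1}$ but not on $G_j$ is $\asymp\tau_j$. The remaining constraints vanish on $P$. By (4), the piece contributes to (6) an amount comparable to

$$
s^{\lambda_r}\int_{\rho\ge\tau_1\ge\dots\ge\tau_r\ge0}\ \prod_{j=1}^r(\tau_j+s)^{\lambda_{j-1}-\lambda_j-1}\,d\tau
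$$

for a fixed $\rho>0$. Substitute $u_j=-\log(\tau_j+s)$, and set $u_0=-\log(\rho+s)$ and $u_{r+1}=\log(1/s)$. The contribution becomes comparable to

$$
\int_{u_0\le u_1\le\dots\le u_{r+1}}\exp\Big\{-\sum_{j=0}^r\lambda_j(u_{j+1}-u_j)\Big\}\,du_1\cdots du_r .
$$

This is the convolution of the functions $u\mapsto e^{-\lambda_ju}$, evaluated at $\log(1/s)+O(1)$. Its order is $s^{\min_j\lambda_j}\log^{\nu-1}(1/s)$, where $\nu$ is the number of indices attaining the minimum. Every chain of faces containing $x$ extends to a maximal one, so summing over the pieces proves the lemma. ∎

Put $V(s)=s^\lambda\log^{\mu-1}(1/s)$. For $x\neq0$, the order in Lemma 2 is $V(s)$ if $x$ lies in a dominant face, and it is $o\{V(s)\}$ otherwise.

**Lemma 3.** *Let $P\ne\{0\}$. For any fixed $C_0>0$ define*

$$
I_n(E)=\int_E(A+1/n)^{d/2}\exp\{-n|\Delta\alpha|^2/(C_0A)\}\,d\Pi .
$$

*Then:*

- *$I_n([0,1]^K)=O\{V(\sigma)\}$;*
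- *$I_n(E)=o\{V(\sigma)\}$ if $E$ is compact and avoids both $0$ and the dominant faces;*
- *$\limsup_n I_n(\{A\le\varepsilon\})/V(\sigma)\le C\varepsilon^{p_+/2}$ for small $\varepsilon$.*

*Proof.* Let $E$ be compact with $0\notin E$. Covering $E\cap P$ by finitely many balls, Lemma 2 gives $\Pi(E,\,|\Delta\alpha|\le s)=O\{V(s)\}$. The order is $o\{V(s)\}$ if $E$ avoids the dominant faces. The same orders hold for

$$
\int_Ee^{-|\Delta\alpha|^2/s^2}d\Pi=\int_0^\infty e^{-t}\,\Pi(E,\,|\Delta\alpha|\le s\sqrt t)\,dt, \tag{7}
$$

and hence for $I_n(E)$.

Next consider a shell $\rho/4<A\le\rho/2$, where $\rho=2^{-j}\in[1/n,1]$. The prior density there is $\asymp\prod_k\alpha_k^{p_k-1}$. Substitute $\alpha=\rho\alpha'$ and apply the bound on (7) to $\{1/4\le\sum_k\alpha'_k\le1/2\}$ with $s\asymp(n\rho)^{-1/2}$. The shell contributes at most

$$
C\rho^{\,p_++d/2}(n\rho)^{-\lambda/2}(\log n)^{\mu-1}\le C\rho^{\,p_+/2}\,V(\sigma).
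$$

The inequality uses $\lambda\le\lambda(P)\le d+p_+$, which holds because no coordinate is identically one on $P$. The region $A\le1/n$ contributes $O(n^{-p_+-d/2})=o\{V(\sigma)\}$. Summing over the shells completes the proof. ∎

### A.3 Proof of Theorem 1

(a) Here $|\Delta\alpha|\ge cA$, and $\Pi(A\le t)\le Ct^{p_+}$. Lemma 1(a) gives

$$
\int_{nA>R}m_n\,d\Pi\le\eta(R)\,n^{-p_+-d/2},\qquad \eta(R)\to0\ \text{ as }R\to\infty .
$$

If $1\le nA\le2$, then (R3) bounds the denominator in (1), with the likelihoods written as $e^{n\ell_k}$, by $Ce^{nf(\theta_*)}$. Thus $g_n(h\mid\alpha)\ge c\sigma^d$ for $|h|\le1$, and so $M_n\ge cn^{-p_+-d/2}$. Hence $nA$ is bounded in posterior probability.

On $\{nA\le R\}$, the factor $e^{nf(\theta_*+\sigma h)-nf(\theta_*)}$ is bounded by (R3). It tends to one for each $h$, uniformly in $\alpha$. Dominated convergence gives the no-borrowing limit.

(b) Let $U$ be a small ball around a nonzero point of a dominant face. Lemmas 1(b) and 2 give $\int_Um_n\,d\Pi\ge cV(\sigma)$. Together with Lemmas 1(a) and 3, this shows that

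$$
M_n\asymp V(\sigma). \tag{8}
$$

Every weak limit point therefore gives positive mass to the closure of each such ball. By Lemma 3, it gives no mass to $\{0\}$ or to the complement of the dominant faces. ∎

### A.4 Proof of Theorem 2

We first prove tightness. Multiplying the prior by $\gamma^\eta$, where $\gamma$ is a constraint, changes the exponent of $\gamma$ by $\eta$. For small $|\eta|$, the face $F$ remains the unique minimizer. Its index changes by $\eta$ if $\gamma$ vanishes on $F$, and is unchanged otherwise. Apply (8) to the modified and the original prior. For small $\eta>0$, the posterior expectations satisfy

$$
\mathrm E(\gamma/\sigma)^\eta=O(1)\ \text{ if }\gamma\equiv0\text{ on }F,\qquad \mathrm E\,\gamma^{-\eta}=O(1)\ \text{ otherwise.}
$$

Lemmas 1(a) and 3, with a larger $C_0$, also show that $\sqrt n\,\Delta\alpha=\Delta v$ is tight.

For $k\in T_0\cup T_1$, $|v_k|$ equals $\gamma/\sigma$ for a constraint $\gamma$ that vanishes on $F$. Moreover, $\Delta$ is injective on the vectors that are supported on $S$ and orthogonal to $F$. Hence $v$ is tight. Likewise, $y$ lies in a compact subset of the relative interior of $F$ with posterior probability arbitrarily close to one.

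Now restrict $y$ to such a compact set and $v$ to a bounded set. The substitution $\alpha=y+\sigma v$ has Jacobian $\sigma^{K-\dim F}$. By (4), the prior density of $(y,v)$ equals $\sigma^\lambda\{1+o(1)\}$ times a constant times the three products in (3), uniformly on this set. By Lemma 1(b) and dominated convergence, $\sigma^{-\lambda}$ times the unnormalized posterior density converges there in $L^1$ to a constant multiple of (3). Tightness and (8) show that (3) is integrable and extend the convergence to the whole space.

In the final case of the theorem, $P$ contains a point of $(0,1)^K$ and the $\delta_k$ span $\mathbb R^d$. Thus $T_0=T_1=\emptyset$, and $v\mapsto\Delta v$ is a linear bijection onto $\mathbb R^d$. The claim follows because $\int g(h\mid y,u)\,du=\det J_y$ for every $h$. ∎

### A.5 Proof of Theorem 3

Let $g^\circ(h)$ be the average of $g(h\mid y,0)$ over the prior of the compatible powers, with $y_k=0$ for $k\in B$. This is a probability density. By Lemma 1 and dominated convergence, the oracle posterior of $h$ tends in $L^1$ to $\Lambda g^\circ/M^\circ$, where $M^\circ=\int\Lambda g^\circ>0$.

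(a) Let $Q_n$ be the marginal prior of $h$, and suppose that $d_n\to0$ along a subsequence. Dividing the posterior density by $\Lambda_n$ gives, for every $R$,

$$
Q_n(|h|\le R)/M_n\to\int_{|h|\le R}g^\circ/M^\circ\le1/M^\circ . \tag{9}
$$

Take a small ball $U$ around a nonzero point of a dominant face. By Lemma 1(b), there is $c_1>0$ with the following property. For each large $R$ and all sufficiently large $n$, the density $g_n(\cdot\mid\alpha)$ gives mass at least $1/2$ to $\{|h|\le R\}$ whenever $\alpha\in U$ and $|\Delta\alpha|\le c_1R\sigma$. Lemma 2 and (8) then give

$$
\liminf_n Q_n(|h|\le R)/M_n\ge cR^\lambda,
$$

with $c$ independent of $R$. Since some data set is conflicting, every face has positive index, so $\lambda>0$. This contradicts (9) for large $R$.

(b) Put $a=\max_{k\in B}\alpha_k$ and $\kappa_n=\prod_{k\in B}H_k(\sigma)$. By slow variation, there is a sequence $\eta_n\to0$ with $\Pi(a\le\eta_n\sigma)/\kappa_n\to1$. On this event $\sqrt n\,\Delta\alpha\to0$, so Lemma 1 and dominated convergence give

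$$
\kappa_n^{-1}\int_{a\le\eta_n\sigma}\Lambda_ng_n\,d\Pi\to\Lambda g^\circ\quad\text{in }L^1 .
$$

It remains to show that $\int_{a>\eta_n\sigma}m_n\,d\Pi=o(\kappa_n)$. The region $\eta_n\sigma<a\le\sigma$ has prior mass $o(\kappa_n)$, and $m_n$ is bounded.

For $a>\sigma$, put $e_k(x)=x\pi_k(x)/H_k(x)$. Monotonicity near zero gives $x\pi_k(x)\le2\{H_k(2x)-H_k(x/2)\}$ for small $x$. Hence $e_k(x)\to0$ as $x\downarrow0$, and $e_k$ is bounded on $(0,1]$.

Consider the region where $a=\alpha_k\in(2^j\sigma,2^{j+1}\sigma]$, for $k\in B$ and $j\ge0$. Integrate over $\alpha_k$ first. Since $\delta_k\ne0$, Lemma 1(a) gives $\int m_n\,d\alpha_k\le C\sigma$. The region therefore contributes at most

$$
C\,2^{-j}\sup_{x\le\min(2^{j+1}\sigma,\,1)}e_k(x)\ \prod_{l\in B}H_l(2^{j+1}\sigma).
$$

Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives, for each $\beta>0$, a constant $C$ such that $H_l(tx)\le Ct^\beta H_l(x)$ for all $t\ge1$ and $x>0$. The product is thus at most $C2^{j/2}\kappa_n$. For each fixed $j$ the supremum tends to zero. By dominated convergence, the sum over $j$ and $k$ is $o(\kappa_n)$.

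(c) By symmetry, assume $\delta_2>0$. Here

$$
g_n(-h\mid\alpha)=e^{-2h\delta_2\alpha_2/\sigma}g_n(h\mid\alpha),
$$

while $\Lambda_n$ and the oracle posterior are symmetric about zero. If $d_n\to0$, it follows that under the posterior

$$
\Pr(h>0)-\Pr(h<0)=\mathrm E\big[\mathbf 1\{h>0\}\,(1-e^{-2h\delta_2\alpha_2/\sigma})\big]\to0 .
$$

Given $\alpha$, the posterior of $h$ is normal with nonnegative mean and variance bounded away from zero. So $\Pr(h>1\mid\alpha)\ge c$, and hence $\Pr(\alpha_2>\sigma)\to0$.

By Lemma 1, the posterior odds of $\{\sigma<\alpha_2\le3\sigma\}$ against $\{\alpha_2\le\sigma\}$ are at least $c\{H_2(3\sigma)-H_2(\sigma)\}/H_2(\sigma)$. Therefore $H_2(3\sigma)/H_2(\sigma)\to1$. Consecutive values of $\sigma$ have ratio tending to one and $H_2$ is monotone, so $H_2(2x)/H_2(x)\to1$ as $x\downarrow0$. For a monotone function this is slow variation. ∎
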